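# Second-Order Asymptotics and a Central Limit Theorem for Capacitated Vehicle Routing with Symmetric Load Distributions

Claude

*Autonomous unpublished manuscript*

We study Euclidean vehicle routing in the unit square with unsplit loads that have $d\ge1$ components. The $n$ customers are drawn independently from a bounded, almost everywhere continuous density that is unchanged when a load is replaced by its complement to the vehicle capacity. Loads may depend on locations, and uniform loads are the standard special case. The limiting linear program then has many optimal dual solutions. We prove that the optimal cost is $\gamma n+(\kappa+o(1))n^{(d+1)/(d+2)}$ almost surely, where $\kappa>0$ is the maximum of a concave functional over these dual solutions. The set covering bound and a polynomial time heuristic have the same expansion.

Suppose also that the density is positive exactly on the product of a set of loads and a connected open region whose closure contains the depot. Then the maximizing dual solution is unique, and it is the limit of the expected marginal cost of a customer. The optimal cost is asymptotically normal about its mean, with a variance determined by this dual solution. For uniform scalar loads independent of location, limiting tours to two stops strictly increases $\kappa$.

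(*Vehicle Routing; Probabilistic Analysis; Dual Degeneracy; Random Matching; Central Limit Theorem*)

## Introduction and Overview

Most probabilistic analyses of vehicle routing problems (VRPs) concern the leading term of the optimal cost. Haimovich and Rinnooy Kan (1985) found it for equal loads, and Bramel et al. (1992) for unsplit loads that are independent of location. Federgruen and van Ryzin (1997) allowed location-dependent attributes and identified the term through a limiting linear program. For finitely many customer types, they also proved a normal limit law when this program has a unique dual solution. For $d$ continuous attributes, they obtained tail bounds and an $O(n^{(d+3)/(d+4)})$ error bound for the mean, but neither the next term nor a limit law.

With equal loads, fixed capacity and uniform locations in a disc, the next term is a constant times $\sqrt n$ (Rhee 1994). With uniform locations and uniform unsplit loads, Bramel et al. (1992) showed that it has order $n^{2/3}$. To our knowledge, the existence of a constant and the limiting distribution have remained open even in this basic model.

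The model itself shows the difficulty. Let loads $w$ be uniform on $[0,1]$, and let $\rho(x)$ be the distance from location $x$ to the depot. Charging each customer $2\rho(x)w$ gives an optimal dual solution. So does charging $2\rho(x)$ when $w>1/2$ and nothing otherwise. The two charges have equal means and different variances, and the linear program does not choose between them. In bin packing, no choice is made: the limit law is that of the supremum of a Gaussian process (Rhee and Talagrand 1989).

We show that in routing a choice is made. A dual solution can be bent, on the scale of the spacing between customers, to fit the sample. The resulting gain depends on the local slopes of the dual solution and has order $n^{2/3}$. Since this exceeds the $\sqrt n$ sampling fluctuations, the dual solution with the largest gain prevails. It determines the second term of the cost, the marginal costs and the variance. We prove this for load distributions that are symmetric about half the capacity, including vector loads that depend on location. Symmetry is essential to our argument.

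Several tools come from earlier work. The link between packing and monotone matching, and the order of magnitude in Lemma 1(a), are due to Karp et al. (1984). Subadditive limits for Euclidean bipartite matching were studied by Dobrić and Yukich (1995) and Barthe and Bordenave (2013). Passing from local problems with affine boundary values to a variational formula follows Dal Maso and Modica (1986) and Cohn et al. (2001). Del Barrio and Loubes (2019) and del Barrio et al. (2021) derive central limit theorems in optimal transport by approximating the cost with a sum of dual prices. Their arguments use uniqueness of the limiting dual solution, which fails here. We replace it with an argument that displaces the customers slightly and applies directly to the integer optimum.

In §1 we define the problem class and its dual solutions. In §2 we compute the gain from bending a dual solution. In §3 we add matching variables to the aggregation heuristic of Federgruen and van Ryzin and prove the two-term expansion. In §4, under the support assumption, we prove uniqueness of the selected prices and the central limit theorem. Finally, §5 shows that for uniform scalar loads, pairing customers does not attain the optimal constant.

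## 1. A Class of Load-Constrained Vehicle Routing Problems

### 1.1. Problem Definition and Examples

A customer is a point $z=(x,w)$ with location $x=(x^1,x^2)\in[0,1]^2$ and load $w=(w^1,\dots,w^d)\in[0,1]^d$. The depot is $x_0\in[0,1]^2$, and $\rho(x)=|x-x_0|$. A tour $\tau$ is a sequence of $|\tau|$ customers. Its cost $c(\tau)$ is the Euclidean length of the trip from the depot through these customers and back. Vector inequalities are componentwise, and $\mathbf 1$ is the vector of ones. We require:

**L1.** *Feasibility depends only on the sequence of loads. One-stop tours are feasible, and deleting a stop or lowering a load component preserves feasibility.*

**L2.** *The loads on a feasible tour sum to at most $\mathbf 1$.*

**L3.** *Two customers with $w+w'\le\mathbf 1$ form a feasible tour in at least one order.*

EXAMPLE 1. CAPACITATED VRP. A tour is feasible when its loads sum to at most $\mathbf 1$. The classical problem has $d=1$. Weight and volume limits give $d=2$.

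EXAMPLE 2. PICK-UP AND DELIVERY. Here $w^1$ is delivered, $w^2$ is collected, and the vehicle never carries more than one unit. To check L3, note that the cargoes carried between the two stops, in the two possible orders, sum to at most two.

In either example one may also impose a limit $M\ge2$ on the number of stops.

Let $c^*(S)$ be the least cost of serving a set $S$ of customers. Let $c^{SCLP}(S)$ be the value of the linear relaxation of the set covering formulation. By L1 and the triangle inequality, it is the least cost $c(y)$ of a *fractional solution*: nonnegative weights $y_\tau$ on feasible tours of distinct customers that cover each customer exactly once.

The instance $S^{(n)}$ consists of independent customers $Z_i=(x_i,w_i)$, $i\le n$, with law $\mu$.

**A1.** *The law $\mu$ has a bounded, almost everywhere continuous density $f$, with $f(x,w)=f(x,\mathbf 1-w)$.*

**A2.** *Up to a null set, $\{f>0\}=\mathcal X\times\mathcal W$, where $\mathcal X$ is open and connected and its closure contains $x_0$.*

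We assume L1–L3 and A1 throughout, and A2 only in §§4–5. Put
$$D=d+2,\qquad \lambda_n=n^{-1/D},\qquad b_n=n\lambda_n,\qquad \gamma=\int\rho\,d\mu .$$
The volume of a set $E$ is $|E|$. The letter $C$ denotes constants independent of $n$.

### 1.2. Optimal Dual Solutions

Call a customer *heavy* if $w^1>1/2$ and *light* otherwise. A *pair* is a feasible tour consisting of one customer of each kind. Let $Q=[0,1]^2\times[1/2,1]\times[0,1]^{d-1}$. For a function $g$ on $Q$, define
$$\eta_n(g)=\sum_{i\text{ heavy}}g(x_i,w_i)-\sum_{i\text{ light}}g(x_i,\mathbf 1-w_i).$$
A function on a box, or on $\mathbb R^D$, is *admissible* if
$$g(x,w)-g(x',w')\le|x-x'|\qquad\text{whenever }w\le w'.\tag{1}$$
Equivalently, it is 1-Lipschitz in $x$ and nondecreasing in $w$. Let $\mathcal G$ be the set of admissible functions on $Q$ with $|g|\le\rho$. We use three standard facts.

**F1.** Maxima, minima and convex combinations preserve admissibility. Moreover, (1) can be checked piece by piece along line segments. Hence admissible modifications of an admissible function inside disjoint open boxes can be made simultaneously.

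**F2.** If $g$ is admissible, then $g+x^1+x^2$ is nondecreasing in all $D$ coordinates. Such functions are differentiable almost everywhere (Chabrillac and Crouzeix 1987). The set $\mathcal G$ is bounded in variation and compact in $L^1$.

**F3.** Suppose $g_n\in\mathcal G$, $g_n\to g$ in $L^1$, and $|g-\ell|\le\delta$ on an open set, with $\ell$ affine. Then $\limsup_n\sup_K|g_n-\ell|\le\delta$ on every compact subset $K$ of that set. Indeed, up to an error $2r$, the value $g_n(z)$ lies between the averages of $g_n$ over $z-[0,r]^D$ and $z+[0,r]^D$.

Each $g\in\mathcal G$ defines the prices
$$\varphi_g(x,w)=\begin{cases}\rho(x)+g(x,w),&w^1>1/2,\\ \rho(x)-g(x,\mathbf 1-w),&w^1\le1/2.\end{cases}$$
These satisfy $0\le\varphi_g\le2\rho$ and
$$\int\varphi_g\,d\mu=\gamma,\qquad \sum_i\varphi_g(Z_i)=\sum_i\rho(x_i)+\eta_n(g).$$
Let $\mathcal G^*$ consist of those $g\in\mathcal G$ such that, for each $j$,
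$$\sum_{z\in\tau}\varphi_g(z)\le c(\tau)\quad\text{for $\mu^j$-almost every feasible tour with $j$ stops.}\tag{2}$$

We also need an interpolation formula. Given points $(x_i,w_i)\in Q$ and numbers $v_i\le\rho(x_i)$, the function
$$g(x,w)=\max\Big\{-\rho(x),\ \sup_{i:\,w_i\le w}\big(v_i-|x-x_i|\big)\Big\}\tag{3}$$
belongs to $\mathcal G$.

The functions $\varphi_g$ with $g\in\mathcal G^*$ are the optimal dual solutions of the limiting linear program, in the following sense. If bounded prices $\varphi$ obey all tour inequalities, then $\varphi(x,w)+\varphi(x,\mathbf 1-w)\le2\rho(x)$, so $\int\varphi\,d\mu\le\gamma$. If equality holds, then $\varphi-\rho$ satisfies (1) and $|\varphi-\rho|\le\rho$ outside a $\mu$-null set. Formula (3) extends it to a member of $\mathcal G^*$.

One member is $g^\circ=\rho(x)(2\bar w-1)$, where $\bar w$ is the average of the components of $w$. Its prices are $\varphi^\circ=2\rho\bar w$. To verify (2), let $\rho_\tau$ be the largest value of $\rho$ on $\tau$, and let $\omega_\tau=1-\sum_{z\in\tau}\bar w\ge0$ be the unused capacity. Then
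$$c(\tau)\ge2\rho_\tau\ge\sum_{z\in\tau}\varphi^\circ(z)+2\rho_\tau\omega_\tau.\tag{4}$$
Another member is $g=\rho$, because no tour has two heavy customers. Thus the optimal dual solution is never unique.

## 2. The Matching Problem for Complementary Loads

### 2.1. Bounds on Fluctuations

A *signed process* of intensity $m$ is the difference of two independent Poisson point processes of intensity $m$. If the sample size is Poisson with mean $n$, then A1 makes $\eta_n$ a signed process of intensity $nf$ on $Q$. The suprema below are values of finite linear programs in the function values at the points of the process, so they are measurable. We use two more facts.

**F4.** Suppose that adding a customer changes a statistic by at most a constant independent of $n$. Then its value on $S^{(n)}$ differs from its Poisson mean by $o(b_n)$, a.s. and in $L^1$. Indeed, the two means differ by $O(\sqrt n)$, and the bounded differences inequality (McDiarmid 1989) bounds the probability of a deviation $t$ by $2e^{-t^2/(Cn)}$.

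**F5.** For a fixed class of functions $u$, the mean of $\sup_u\eta(u)$ is nondecreasing in the intensity of the signed process $\eta$. This is Jensen's inequality, since raising the intensity adds an independent process with mean zero.

The next lemma is proved in the Appendix. Dyadic cubes are taken half-open.

LEMMA 1. (a) *Let $\eta$ be a signed process on a box $B$, with intensity at most $N/|B|$, where $N\ge1$. Then*
$$E\sup_k|\eta(k)|\le CN^{1-1/D},$$
*where $k:B\to[0,1]$ ranges over the coordinatewise nondecreasing functions and $C$ depends only on $D$.*

(b) *Almost surely, for every finite union $U\subset Q$ of dyadic cubes,*
$$\limsup_n b_n^{-1}\sup_{g\in\mathcal G}\eta_n(g1_U)\le C|U|^{2/D},$$
*where $C$ depends only on $D$ and $\sup f$.*

### 2.2. The Local Matching Constant

Call $\xi=(p,a)\in\mathbb R^2\times\mathbb R^d$ an *interior slope* if $|p|<1$ and all $a_l>0$. Let $\eta$ be a signed process and $\Lambda$ an open box, possibly rotated in the $x$-plane. Define
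$$V(\Lambda,\xi)=\sup\{\eta(u):\ u=0\text{ off }\Lambda,\ \ \xi\cdot z+u(z)\text{ is admissible on }\mathbb R^D\}.$$
This is the gain from bending an affine function inside $\Lambda$. We call the functions $u$ its *competitors*.

LEMMA 2. *There is a continuous function $\beta$ on $[0,1]$, depending only on $d$, positive on $[0,1)$ and zero at $1$, with the following properties. The function*
$$\sigma(p,a)=\beta(|p|)\,(a_1\cdots a_d)^{1/D}$$
*is concave on $\{|p|\le1,\ a\ge0\}$. For an interior slope $\xi$ and constant intensity $m$,*
$$EV(\Lambda,\xi)\le m^{1-1/D}\sigma(\xi)\,|\Lambda|.\tag{5}$$
*For cubes, the ratio of the two sides tends to one as $m|\Lambda|\to\infty$.*

PROOF. Take $m=1$ and let $\sigma(\xi)$ be the supremum of $EV(\Lambda,\xi)/|\Lambda|$ over all boxes. By F1, $V$ is superadditive over disjoint boxes. It is nonnegative, and its law is translation invariant. A large dilate of any box can be almost filled with translates of any other. Hence $EV(\Lambda,\xi)/|\Lambda|\to\sigma(\xi)$ along the dilates of every box.

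Multiplying both the coordinates and $u$ by $m^{1/D}$ gives (5) and its asymptotic equality for general $m$. The substitution $w^l\mapsto a_lw^l$ multiplies volume by $\prod a_l$ and divides intensity by the same factor. Therefore $\sigma(p,a)=(\prod a_l)^{1/D}\sigma(p,\mathbf 1)$. By rotation invariance, $\sigma(p,\mathbf 1)$ is a function $\beta(|p|)$.

To bound $\beta$, take $p=(1-\theta,0)$ with $0<\theta\le1$, and $a=\mathbf 1$. Let $\Lambda$ have side $L/\theta$ in direction $x^1$ and side $L$ in the other directions. For a competitor $u$, the function
$$u-\theta x^1+x^2+\textstyle\sum_lw^l$$
is nonincreasing in $x^1$ and nondecreasing in the other coordinates. It has the same extreme values on the closed box as its linear part, and these differ by $DL$. Reflect $x^1$ and apply Lemma 1(a) to both functions. This gives $EV\le CL|\Lambda|^{1-1/D}$, so
$$\beta(1-\theta)\le C\theta^{1/D}.$$

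Averaging competitors shows that $V$ is concave in $\xi$. Thus $\sigma$ is concave, and $\beta$ extends continuously with $\beta(1)=0$. Finally, a sufficiently small smooth bump $u$ and its negative are both competitors. Hence $EV\ge E|\eta(u)|>0$. □

Our variational functional is
$$J(g)=\int_Q f^{\,1-1/D}\,\beta(|\nabla_xg|)\Big(\prod_{l=1}^d\frac{\partial g}{\partial w^l}\Big)^{1/D}dz.\tag{6}$$
It is concave on $\mathcal G$. It is also bounded there, because $\sigma(p,a)\le C(1+\sum a_l)$ and each $\int_Q\partial g/\partial w^l$ is bounded. Write $j_g$ for the integrand in (6).

### 2.3. Lower and Upper Bounds on the Gain

For $g\in\mathcal G$ and $A>0$, put
$$T_n(g,A)=\sup\{\eta_n(u):\ |u|\le A\lambda_n,\ \ g+u\text{ is admissible on }Q\}.$$
Adding a customer changes this quantity by at most $A\lambda_n$.

LEMMA 3. *For every $g\in\mathcal G$ and $\epsilon>0$, there is an $A$ such that*
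$$\liminf_n T_n(g,A)/b_n\ge J(g)-\epsilon\quad(a.s.).$$

PROOF. By F4 it suffices to bound the Poisson mean. Fix $L>1$ and tile space by cubes of side $(L+2)\lambda_n$. For a tile $q\subset Q$, let $T(q)\ge0$ be the supremum of $\eta_n(u)$ over functions $u$ that vanish off the interior of $q$ and make $g+u$ admissible. Such a $u$ is 2-Lipschitz in $x$, so $|u|\le A\lambda_n$ with $A=2(L+2)$. By F1,
$$T_n(g,A)\ge\sum_qT(q).$$

Let $z$ be an interior point of $Q$ at which $f$ is continuous and positive, and at which $g$ is differentiable with an interior slope $\xi$. Almost every point with $j_g(z)>0$ is of this kind. Let $\ell$ be the tangent affine function at $z$. On the tile $q$ containing $z$ we have $|g-\ell|=o(\lambda_n)$.

Let $q^-$ be the concentric open cube of side $L\lambda_n$, and let $v$ be a competitor for $V(q^-,\xi)$. Put $k=\theta\operatorname{dist}(\cdot,q^-)$, where $\theta=\min\{1-|p|,a_1,\dots,a_d\}$. The functions $\ell+v\pm k$ are admissible, as one sees by splitting segments at the boundary of $q^-$. Hence
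$$\hat g=\min\{\max\{g,\ \ell+v-k\},\ \ell+v+k\}$$
is admissible on $q$. For large $n$ it equals $g$ near the boundary of $q$. Thus $u=\hat g-g$, extended by zero, is allowed in $T(q)$. Moreover, $|u-v|\le|g-\ell|$ on $q$.

The expected number of points in $q$ is bounded. For large $n$, the intensity on $q$ is at least $(1-1/L)nf(z)$. By F5 and Lemma 2,
$$\liminf_n\frac{ET(q)}{b_n|q|}\ge(1-\epsilon_L(z))\,j_g(z),$$
where $\epsilon_L(z)\to0$ as $L\to\infty$. Integrate over $z$ and apply Fatou's lemma, first in $n$ and then in $L$. □

LEMMA 4. *Almost surely, the following holds. If $g_n\in\mathcal G$ converges to $g\in\mathcal G$ in $L^1$ along a subsequence, then along that subsequence*
$$\limsup\eta_n(g_n)/b_n\le J(g).$$

PROOF. For a dyadic cube $q$ of side $r$ and a rational $\theta\in(0,1)$, let $q^+$ be the concentric open cube of side $(1+\theta)r$. Let $\xi'$ be a rational interior slope. By F4, F5 and (5), almost surely
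$$\limsup_n b_n^{-1}\sup_u\eta_n(u1_q)\le\big(\sup_qf\big)^{1-1/D}\sigma(\xi')\,|q^+|,\tag{7}$$
where $u$ ranges over the competitors for $V(q^+,\xi')$. Also, $\eta_n(\ell1_q)=o(b_n)$ for every affine $\ell$. These amount to countably many events. Fix an outcome in all of them for which Lemma 1(b) holds.

Let $z$ be an interior point of $Q$ at which $g$ is differentiable and $f$ is continuous. Consider the admissible functions
$$g_n'=(1-\theta)g_n+\theta\textstyle\sum_lw^l .$$
Choose a rational $\xi'=(p',a')$ very close to $(1-\theta)\nabla g(z)+\theta(0,\mathbf 1)$, with $|p'|\le1-\theta/2$ and all $a'_l\ge\theta/2$. By differentiability and F3, there is an affine $\ell$ of slope $\xi'$ with the following property. For every small enough dyadic cube $q\ni z$ and all large $n$,
$$|g_n'-\ell|\le\theta^2r/4\quad\text{on }q.$$

Put $k=(\theta/2)\operatorname{dist}(\cdot,\mathbb R^D\setminus q^+)$. Both $\ell-k$ and $\ell+k$ are admissible. The function
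$$\hat g=\min\{\max\{g_n',\ \ell-k\},\ \ell+k\}$$
is therefore admissible, equals $g_n'$ on $q$, and equals $\ell$ off $q^+$. So $\hat g-\ell$, extended by zero, is a competitor in (7). Discarding affine terms, we obtain
$$\limsup\frac{\eta_n(g_n1_q)}{b_n|q|}\le\frac{(1+\theta)^D}{1-\theta}\big(\sup_qf\big)^{1-1/D}\sigma(\xi').$$
By continuity of $\sigma$, the right side is arbitrarily close to $j_g(z)$ if we take $\theta$ small and then $q$ small.

Fix $\epsilon>0$. By Lebesgue's differentiation theorem, almost every $z$ therefore lies in a dyadic cube $q\subset Q$ with
$$\limsup\eta_n(g_n1_q)/b_n\le\int_q(j_g+\epsilon).$$
The maximal cubes with this property are disjoint. Finitely many of them cover all of $Q$ except a finite union $U$ of dyadic cubes with $|U|\le\epsilon$. Adding their bounds and applying Lemma 1(b) to $U$ gives the upper bound $J(g)+\epsilon+C\epsilon^{2/D}$. Let $\epsilon\to0$. □

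## 3. The Second Term of the Optimal Cost

### 3.1. Construction of the Upper Bound

The following heuristic treats pairs exactly and all other tours by the aggregation scheme of Federgruen and van Ryzin (1997).

**Matching and Aggregation (MA) Heuristic**

1. Set $1/h=2\lceil\log\log n\rceil$. Partition $[0,1]^D$ into cubes of side $h$, called *types*, each entirely heavy or entirely light.

2. List as *columns* the sequences $\tau$ of types whose largest loads form a feasible tour. Let $a_{B\tau}$ count the occurrences of type $B$ in $\tau$. Let $\bar c_\tau$ be the length of the tour through the centers of the location squares, plus $2h|\tau|$.

3. With $e$ ranging over the pairs in the sample, solve the following linear program in nonnegative variables:
$$\begin{aligned}\min\quad&\sum_ec(e)y_e+\sum_i2\rho(x_i)y_i+\sum_\tau\bar c_\tau Y_\tau\\ \text{s.t.}\quad&\sum_{e\ni i}y_e+y_i+\nu_i\ge1&&\text{for each customer }i,\\ &\sum_\tau a_{B\tau}Y_\tau\ge\sum_{i:\,Z_i\in B}\nu_i&&\text{for each type }B.\end{aligned}\tag{8}$$

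4. Round each $Y_\tau$ up. With these values fixed, find an optimal integer solution in the other variables. Assign the customers with $\nu_i>0$ to places in the selected columns, and delete empty places and repeated visits.

Changing the signs of the rows for light customers and light types turns the problem in Step 4 into a network flow problem. It therefore has an integer optimum. By L2 a column has at most $1/h$ stops, so there are $n^{o(1)}$ columns. The heuristic runs in polynomial time if feasibility of a tour can be tested in polynomial time.

Let $\alpha_i$ be optimal dual prices for the customer rows of (8). Since $\bar c_\tau$ bounds the cost of any tour obtained from column $\tau$, the cost of the heuristic satisfies
$$c^*(S^{(n)})\le c^{MA}(S^{(n)})\le\sum_i\alpha_i+n^{o(1)}.\tag{9}$$
The dual constraints give $\alpha_i\le2\rho(x_i)$ for each customer, and $\alpha_i+\alpha_k\le c(e)$ for each pair $e=\{i,k\}$. They also give
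$$\alpha_{i_1}+\dots+\alpha_{i_j}\le\bar c_\tau\tag{10}$$
whenever the types of $i_1,\dots,i_j$ form a column $\tau$.

Define $g_n\in\mathcal G$ by (3), using the heavy customers with $v_i=\alpha_i-\rho(x_i)$. Then
$$\varphi_{g_n}(Z_i)\ge\alpha_i\qquad\text{for all }i.\tag{11}$$
For heavy customers this is immediate. For light customers it follows from the one-stop and pair constraints. Hence, by Lemma 1(b),
$$c^{MA}(S^{(n)})\le n\gamma+\eta_n(g_n)+o(b_n)\le n\gamma+O(b_n)\quad(a.s.).\tag{12}$$

### 3.2. Construction of the Lower Bound

A bent price function still obeys the pair inequalities, but it may violate those of other tours. We show that few customers use such tours.

For a fractional solution $y$, let $N(y)$ be $n$ minus twice the total weight of pairs. By (4),
$$W(y):=\sum_\tau2\rho_\tau\omega_\tau y_\tau\le c(y)-\sum_i\varphi^\circ(Z_i).\tag{13}$$

LEMMA 5. *Suppose the customers are independent, with a law absolutely continuous with respect to $\mu$. Let $g\in\mathcal G^*$ and $A,\theta>0$. Almost surely, every fractional solution $y$ satisfies*
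$$N(y)\le3|\eta_n(1)|+4\,\#\{i:2\rho(x_i)(1-\bar w_i)\le\theta\}+4W(y)/\theta,\tag{14}$$
$$c(y)\ge\sum_i\varphi_g(Z_i)+T_n(g,A)-A\lambda_nN(y).\tag{15}$$

PROOF. Let there be $n_+$ heavy and $n_-$ light customers. Let $P_0$, $P_1$ and $P_2$ be the weights of the tours that contain a heavy customer together with zero, one, and at least two light customers. Then $P_0+P_1+P_2=n_+$ and $P_1+2P_2\le n_-$. Consequently
$$N(y)=n-2P_1\le3(n_--n_+)+4P_0.$$
The one-stop tour of customer $i$ contributes $2\rho(x_i)(1-\bar w_i)$ per unit weight to $W(y)$. This gives (14).

For (15), let $u$ be allowed in $T_n(g,A)$, and form prices from $g+u$ as in §1.2. By (1), the prices of a pair sum to at most its cost. By (2), those of any other feasible tour in the sample sum to at most $c(\tau)+A\lambda_n|\tau|$. Sum with weights $y_\tau$ and take the supremum over $u$. □

If $W(y)=O(b_n)$ on $S^{(n)}$, then (14) and the strong law give $N(y)=o(n)$, on letting $n\to\infty$ and then $\theta\to0$. By (12) and (13), this applies almost surely to both the integer and the fractional optimum.

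### 3.3. Almost Sure Convergence

THEOREM 1. *Under L1–L3 and A1, the maximum*
$$\kappa=\max_{g\in\mathcal G^*}J(g)$$
*is attained, and $0<\kappa<\infty$. Each of $c^{SCLP}(S^{(n)})$, $c^*(S^{(n)})$ and $c^{MA}(S^{(n)})$ equals*
$$\gamma n+(\kappa+o(1))\,n^{(d+1)/(d+2)}\quad(a.s.).$$
*The same expansion holds for $Ec^*(S^{(n)})$.*

PROOF. Define $\kappa$ first as a supremum. It is finite, and it is at least $J(g^\circ)>0$. Apply (15) and Lemma 3 to the fractional optimum, for each $g$ in a maximizing sequence. Since $\lambda_nN(y)=o(b_n)$,
$$\liminf_n\,\big(c^{SCLP}(S^{(n)})-n\gamma\big)/b_n\ge\kappa\quad(a.s.).\tag{16}$$

For the reverse bound, fix an outcome for which the preceding almost sure statements hold. Take a subsequence along which $(c^{MA}(S^{(n)})-n\gamma)/b_n$ tends to its upper limit. By F2 we may assume that the functions $g_n$ of §3.1 converge along it to some $g\in\mathcal G$. By (12) and Lemma 4, the upper limit is at most $J(g)$. We claim that $g\in\mathcal G^*$.

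By (4) and (9), $\sum_i\alpha_i\ge n\gamma-o(b_n)$. Together with Lemma 1(b), this gives
$$\sum_i\big(\varphi_{g_n}(Z_i)-\alpha_i\big)=O(b_n).\tag{17}$$
Every term of this sum is nonnegative by (11).

The feasible load sequences of length $j$ form a downward closed set, whose boundary is null. Thus $\mu^j$-almost every feasible tour $(z_1,\dots,z_j)$ is interior to the feasible set. We may also assume that each $z_l$ lies in the support of $\mu$, has first load component different from $1/2$, and is a continuity point of $\varphi_g$.

Fix such a tour and $\epsilon>0$. By F3, for large $n$ we have $\varphi_{g_n}\ge\varphi_g(z_l)-\epsilon$ on a small ball around $z_l$. This ball contains a number of customers proportional to $n$. By (17), one of them has $\alpha_i\ge\varphi_g(z_l)-2\epsilon$.

If the balls are small enough and $n$ is large, the types of the $j$ customers so chosen form a column of cost at most $c(z_1,\dots,z_j)+\epsilon$. Now (10) gives
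$$\sum_l\varphi_g(z_l)\le c(z_1,\dots,z_j)+(2j+1)\epsilon .$$
Letting $\epsilon\to0$ proves the claim.

Thus $J(g)\le\kappa$. Since $c^{SCLP}\le c^*\le c^{MA}$, comparison with (16) proves the three expansions and shows that $J(g)=\kappa$. The statement about the mean follows from F4. □

REMARK. Bramel and Simchi-Levi (1997) and Federgruen and van Ryzin (1997) showed that the set covering relaxation has the correct leading term. For the present class, Theorem 1 shows that it also has the correct second term.

## 4. Selection of Prices and Asymptotic Distribution

We now assume A2. The error in Theorem 1 may be much larger than $\sqrt n$, so a limit law needs a further argument. We obtain one from the derivatives of the optimal cost with respect to the locations.

### 4.1. Displacement of the Customers

By L1, $c^*(S^{(n)})$ is a minimum of finitely many route length functions of the locations. It is 2-Lipschitz in each $x_i$. Almost surely, the gradient
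$$F_i=\nabla_{x_i}c^*(S^{(n)})$$
exists and equals the gradient of the length of any optimal solution. The sequence $(Z_i,F_i)_{i\le n}$ is exchangeable, and $|F_i|\le2$.

A *test field* is a smooth $\mathbb R^2$-valued function $s$ with compact support in $\mathcal X\times(0,1)^d$. Write
$$I_s(\psi)=\int\nabla_x\psi\cdot s\,d\mu .$$

LEMMA 6. *Let $g$ be any maximizer of $J$ over $\mathcal G^*$. For every test field $s$,*
$$H_n:=\frac1n\sum_iF_i\cdot s(Z_i)\longrightarrow I_s(\varphi_g)\quad\text{in }L^1 .$$

PROOF. *Step 1: Very short legs are rare.* Let $y$ be an optimal integer solution, and let $K_n(\theta)$ count its legs of length less than $\theta\lambda_n$. We claim that
$$\lim_{\theta\to0}\limsup_nEK_n(\theta)/n=0.\tag{18}$$
Tours other than pairs have at most $2N(y)$ legs, which is $o(n)$ in expectation. The expected number of short legs at the depot is also $o(n)$.

For the remaining legs, fix $R>1$. By (13) and Theorem 1, the expected number of pairs with $\rho_\tau\omega_\tau\ge R\lambda_n$ is at most $Cn/R$. The expected number with $\rho_\tau\le1/R$ is at most $Cn/R^2$. In every other pair, each component of $\mathbf 1-w-w'$ lies in $[0,dR^2\lambda_n]$. Since $f$ is bounded, the expected number of couples of customers with this property and at distance less than $\theta\lambda_n$ is at most
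$$Cn^2(\theta\lambda_n)^2(R^2\lambda_n)^d=Cn\theta^2R^{2d}.$$
Letting $\theta\to0$ and then $R\to\infty$ proves (18).

*Step 2: A lower bound after displacement.* Fix a real number $t$, and let $S'$ consist of the customers
$$Z_i'=\big(x_i+t\lambda_ns(Z_i),\,w_i\big).$$
For large $n$, this map is a diffeomorphism that preserves $\mathcal X\times\mathcal W$. It tends to the identity together with its first derivatives. Hence the law of $Z_i'$ is absolutely continuous with respect to $\mu$ and tends to $\mu$ in total variation.

We can therefore couple $S'$ with a sample from $\mu$ so that $o(n)$ customers differ in expectation. Each difference changes $T_n(g,A)$ by at most $2A\lambda_n$. So the conclusion of Lemma 3 holds for $S'$ in probability.

Passing from $S^{(n)}$ to $S'$ changes both $c^*$ and $\sum\varphi^\circ$ by $O(b_n)$. By (13) and (14), an optimal solution for $S'$ has $N=o(n)$. Applying (15), we get
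$$c^*(S')\ge\sum_i\varphi_g(Z_i')+\kappa b_n-o_P(b_n).$$
Theorem 1 gives $c^*(S^{(n)})=\sum_i\varphi_g(Z_i)+\kappa b_n+o_P(b_n)$.

The differences $\varphi_g(Z_i')-\varphi_g(Z_i)$ are independent and $O(\lambda_n)$. By dominated convergence, their mean is $t\lambda_nI_s(\varphi_g)+o(\lambda_n)$. Hence
$$c^*(S')-c^*(S^{(n)})\ge tb_nI_s(\varphi_g)-o_P(b_n).\tag{19}$$

*Step 3: An upper bound after displacement.* Serve $S'$ with the tours of $y$. For vectors $v\ne0$ and $\delta$,
$$|v+\delta|\le|v|+\frac{v\cdot\delta}{|v|}+\min\Big\{2|\delta|,\frac{|\delta|^2}{2|v|}\Big\}.$$
There are at most $2n$ legs, and each changes by a vector of length at most $C|t|\lambda_n$. Therefore
$$c^*(S')-c^*(S^{(n)})\le b_n\Big(tH_n+C|t|\frac{K_n(\theta)}n+\frac{Ct^2}{\theta}\Big).\tag{20}$$
Comparing (19) with (20) for $t=\theta^2$ and $t=-\theta^2$ gives
$$|H_n-I_s(\varphi_g)|\le CK_n(\theta)/n+C\theta+o_P(1).$$
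By (18), $H_n$ converges in probability. It is bounded, so it converges in $L^1$. □

THEOREM 2. *Under L1–L3, A1 and A2, all maximizers $g$ of $J$ over $\mathcal G^*$ define the same prices $\varphi^*=\varphi_g$, up to a $\mu$-null set.*

PROOF. By Lemma 6, $I_s(\varphi_g)$ does not depend on the maximizer. It remains to see that these numbers determine the prices.

Let $\psi$ and $\psi'$ be 2-Lipschitz in $x$, lie between $0$ and $2\rho$, and satisfy $I_s(\psi)=I_s(\psi')$ for all test fields. Their $x$-gradients agree almost everywhere on $\mathcal X\times\mathcal W$. So, for almost every $w\in\mathcal W$, their difference is constant on the connected set $\mathcal X$. It tends to zero at the depot, and the constant is therefore zero. □

### 4.2. The Central Limit Theorem

THEOREM 3. *Under L1–L3, A1 and A2,*
$$\operatorname{var}\Big[c^*(S^{(n)})-\sum_{i=1}^n\varphi^*(Z_i)\Big]=o(n).\tag{21}$$
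*Consequently, with $v^2=\operatorname{var}[\varphi^*(Z_1)]>0$, we have $\operatorname{var}[c^*(S^{(n)})]/n\to v^2$, and*
$$\frac{c^*(S^{(n)})-Ec^*(S^{(n)})}{v\sqrt n}$$
*converges in distribution to the standard normal law. Moreover, the expected marginal cost $z\mapsto E[c^*(S^{(n)}\cup\{z\})-c^*(S^{(n)})]$ converges to $\varphi^*$ in $L^2(\mu)$.*

PROOF. Let $\mathcal F_i$ be generated by $Z_1,\dots,Z_i$. For $0\le i<n$, define
$$\psi_{n,i}(z)=E\big[c^*(S^{(n-1)}\cup\{z\})-c^*(S^{(n-1)})\mid\mathcal F_i\big].$$
By L1 and the triangle inequality, this function lies between $0$ and $2\rho$, is 2-Lipschitz in $x$, and is nondecreasing in $w$. The class $\mathcal K$ of all such functions is compact in $L^1([0,1]^D)$. Each $I_s$ is continuous on $\mathcal K$, because the $x$-gradients are uniformly bounded and so converge weakly along convergent sequences.

Fix a test field and put $Y_k=F_k\cdot s(Z_k)$. By symmetry among the customers after the $i$th,
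$$I_s(\psi_{n,i})=E[Y_n\mid\mathcal F_i]=E\Big[\frac1{n-i}\sum_{k>i}Y_k\ \Big|\ \mathcal F_i\Big].$$
The $Y_k$ are bounded and exchangeable. Given their unordered values, the last $n-i$ are a sample without replacement. Their average thus differs from $H_n$ by $O((n-i)^{-1/2})$ in $L^2$. Lemma 6 now gives
$$\max_{i\le n-\sqrt n}E\big|I_s(\psi_{n,i})-I_s(\varphi^*)\big|\to0.\tag{22}$$

Fix $\epsilon>0$. The members of $\mathcal K$ at $L^2(\mu)$-distance at least $\epsilon$ from $\varphi^*$ form a compact set. By the proof of Theorem 2, each of them is distinguished from $\varphi^*$ by some $I_s$. By compactness, finitely many test fields distinguish all of them, with a common positive margin. Since the functions are uniformly bounded, (22) implies
$$\max_{i\le n-\sqrt n}E\|\psi_{n,i}-\varphi^*\|^2_{L^2(\mu)}\to0.\tag{23}$$
The case $i=0$ is the assertion about marginal costs.

Interchanging $Z_{i+1}$ and $Z_n$ shows that
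$$E[c^*(S^{(n)})\mid\mathcal F_{i+1}]-E[c^*(S^{(n)})\mid\mathcal F_i]=\psi_{n,i}(Z_{i+1})-\int\psi_{n,i}\,d\mu .$$
Martingale differences are orthogonal, so the variance in (21) is at most
$$\sum_{i=0}^{n-1}E\|\psi_{n,i}-\varphi^*\|^2_{L^2(\mu)}.$$
The terms with $i\le n-\sqrt n$ contribute $o(n)$ by (23), and the others contribute $O(\sqrt n)$. This proves (21). The limit law follows from the central limit theorem for the independent variables $\varphi^*(Z_i)$.

Finally, A1 gives $E[\varphi^*(Z_1)\mid x_1]=\rho(x_1)$. Hence $v^2\ge\operatorname{var}[\rho(x_1)]>0$. □

## 5. The Classical VRP with Uniform Loads

Lemma 5 shows that an optimal solution serves all but $o(n)$ customers in pairs. Matching heuristics also attain the correct order $n^{2/3}$ for the second term (Bramel et al. 1992). Nevertheless, they miss its constant.

THEOREM 4. *Consider Example 1 with $d=1$ and no limit on the number of stops. Assume A1 and A2, with loads uniform on $[0,1]$ and independent of locations. Let $c_2^*$ be the least cost when tours have at most two stops. Then*
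$$\big(c_2^*(S^{(n)})-c^*(S^{(n)})\big)/n^{2/3}$$
*converges almost surely to a strictly positive constant.*

PROOF. Theorem 1 applies to both problems. Let $\kappa$ and $\kappa_2$ be their constants, and let $g$ attain $\kappa$. In the two-stop problem, every member of $\mathcal G$ that is nonnegative $\mu$-almost everywhere satisfies (2). It suffices to find such a member with $J>\kappa$.

Apply (2) to $j\ge2$ customers near a continuity point $(x,w)$ of $\varphi_g$, where $x\in\mathcal X$ and $w<1/j$. This gives $j\varphi_g(x,w)\le2\rho(x)$. Taking $j=2$ shows that $g\ge0$ on $\mathcal X\times(1/2,1)$. In general, with $\theta=1/j$,
$$0\le\rho(x)-g(x,w)\le2\theta\rho(x)\quad\text{on }\Sigma_\theta=\mathcal X\times(1-\theta,1).\tag{24}$$

Thus $g(\cdot,w)\to\rho$ uniformly on $\mathcal X$ as $w\to1$, and the gradients converge weakly. Since $|\nabla_xg|\le1=|\nabla\rho|$,
$$\int_{\mathcal X}|\nabla_xg-\nabla\rho|^2\,dx\le2\int_{\mathcal X}(1-\nabla_xg\cdot\nabla\rho)\,dx\to0 .$$
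As $\beta$ is continuous and $\beta(1)=0$, it follows that $\int_{\Sigma_\theta}f\,\beta(|\nabla_xg|)^{3/2}=o(\theta)$. By (24), $\int_{\Sigma_\theta}\partial g/\partial w=O(\theta)$. Hölder's inequality now shows that the strip $\Sigma_\theta$ contributes $o(\theta)$ to $J(g)$.

Discard this strip and stretch the rest, setting
$$g_\theta(x,w)=g\big(x,\ \tfrac12+(1-2\theta)(w-\tfrac12)\big).$$
This function belongs to $\mathcal G$ and is nonnegative $\mu$-almost everywhere. Since $f$ does not depend on $w$, a change of variables gives
$$\kappa_2\ge J(g_\theta)=(1-2\theta)^{-2/3}\big(\kappa-o(\theta)\big)>\kappa$$
for small $\theta$. □

In particular, an optimal solution must place at least a constant times $n^{2/3}$ customers on tours with three or more stops. Otherwise, serving those customers individually would contradict Theorem 4.

Three questions are left open. We have no closed form for $\beta$. We do not know whether the mean in Theorem 3 can be replaced by $\gamma n+\kappa b_n$. Finally, without the symmetry in A1, longer tours can carry a positive fraction of the customers, and the local problem of §2 no longer describes them.

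## Appendix

PROOF OF LEMMA 1. (a) Rescale $B$ to the unit cube. Each function $k$ is an average of indicators of upward closed sets, so it suffices to bound $\sup_O|\eta(1_O)|$ over such sets $O$.

Label each dyadic cube of side $2^{-j}$ as inside $O$, outside $O$, or cut. A chain of cubes along the direction $(1,\dots,1)$ contains at most one cut cube. So at most $D2^{j(D-1)}$ cubes are cut. The labels at level $j$ are determined by those at level $j-1$ and by the labels of the children of the cut cubes. By induction, there are at most $\exp(C2^{j(D-1)})$ labelings of levels $0,\dots,j$.

Let $O_j$ be the union of the maximal inside cubes that belong to level $j$. Then $|O_j|\le C2^{-j}$. For a fixed set $U$ and $|t|\le1$,
$$Ee^{t\eta(1_U)}\le e^{2N|U|(\cosh t-1)}\le e^{2N|U|t^2}.$$
Let $m$ be the largest integer with $2^{mD}\le N$. For $j\le m$, take $t=(2^{jD}/N)^{1/2}$. Bounding a maximum of exponentials by their sum gives
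$$E\sup_O|\eta(1_{O_j})|\le C\big(2^{j(D-1)}/t+N2^{-j}t\big)\le C\sqrt N\,2^{j(D-2)/2}.$$
Since $D\ge3$, the sum over $j\le m$ is $O(N^{1-1/D})$.

The rest of $O$ lies in the cut cubes of level $m$. The same exponential bound, applied to Poisson counts with $t=1$, shows that the largest number of points in these cubes has mean at most $C(2^{m(D-1)}+N2^{-m})$. This is also $O(N^{1-1/D})$.

(b) Write $U$ as a union of dyadic cubes of a common side $r$. Let $R$ be a power of two. Divide $Q$ into boxes with side $r$ in the location coordinates and side $r/R$ in the load coordinates. Each has volume $v=r^DR^{-d}$.

For $g\in\mathcal G$, let $\Delta_B$ be the increment of $g+x^1+x^2$ from the lowest to the highest corner of box $B$. By (a) and F4, almost surely and uniformly in $g$,
$$\eta_n(g1_B)\le C\Delta_B(nv)^{1-1/D}+o(b_n).$$

The location coordinates contribute at most $4r$ to $\Delta_B$. Above a fixed location square, the load contributions telescope along at most $d(R/r)^{d-1}$ diagonal chains, each with bounded total. Hence
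$$\sum_{B\subset U}\Delta_B\le\frac{Cr}{v}\Big(|U|+\frac1R\Big).$$
It follows that
$$\limsup_nb_n^{-1}\sup_{g\in\mathcal G}\eta_n(g1_U)\le CR^{d/D}\Big(|U|+\frac1R\Big).$$
Choose $R$ between $1/|U|$ and $2/|U|$. There are only countably many sets $U$, so the bound holds for all of them simultaneously. □
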